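# The Optimal Depth of Transformers for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Cao, Chen, Wu, Fan and Liu showed that ReLU Transformers can recover the top $k$ eigenvectors of a $d\times d$ sample covariance matrix by imitating the Power Method. To reach error $\epsilon$, their bound needs depth polynomial in $1/\epsilon$ and in the inverse relative eigengap $\kappa$, and exponential in $k$. It also needs a number of heads exponential in $d$. We show that the same architecture, with width $W$ and weight norm $B$, solves the problem at depth
$$\log_3\Big(1+\frac{\log(1/\epsilon)}{\log W}\Big)+\log_3\Big(1+\frac{\log\kappa}{\log B}\Big)+O(\log d)$$
for every $k\le d$. The width need only be polynomial in $d$ and $\log(\kappa/\epsilon)$. The sum of the first two terms is optimal, including its leading constant, and a term of order $\log d$ is necessary for small gaps. The construction replaces the covariance matrix by a matrix with the same eigenvectors whose eigenvalues are their ranks. As a consequence, the risk bound for the pre-trained empirical risk minimizer improves from $n^{-1/5}$ to $\mathrm{polylog}(n)/n$.

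## 1 Introduction

A Transformer can run a statistical algorithm on a dataset given to it as input. This was first established for supervised tasks such as regression [1]. He et al. [10] carried the idea over to unsupervised learning, with Principal Component Analysis (PCA) as the central example.

Their main theorem [10, Theorem 2.1] builds a network with $2\tau+4k+1$ layers and $C\lambda_1^d/\epsilon_1^2$ heads, where $\tau\approx\epsilon_0^{-1}\log(1/\epsilon_0\delta)$. The error for each eigenvector is at most
$$C\tau\epsilon_1\lambda_1^2+\frac{C\lambda_1\sqrt{\epsilon_0}}{\Delta}\prod_{i=1}^k\frac{5\lambda_{i+1}}{\Delta}.$$
Here $\lambda_i$ are the eigenvalues, $\Delta$ is the eigengap, $\delta$ is the overlap of the initial vectors with the eigenvectors, and $C$ depends on $d$. Even when $d$, $k$ and the spectrum are fixed, this bound reaches $\epsilon$ only with about $\epsilon^{-2}$ layers and $\epsilon^{-6}$ heads. The authors leave its sharpness open.

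A faster iteration would reduce these costs. However, a network that computes a polynomial of its input needs depth of order $\log\kappa$, where $\kappa$ is the inverse relative gap. We show that ReLU Transformers need exponentially fewer layers than that, and we determine how many.

**Contributions.**

1. We construct a Transformer that recovers all top $k$ eigenvectors at a depth that is doubly logarithmic in $1/\epsilon$ and $\kappa$, logarithmic in $d$, and independent of $k$. Its total size is polynomial in $d$ and $\log(\kappa/\epsilon\delta)$ (Theorem 2.1).
2. We prove matching lower bounds (Theorem 2.2). Extra width reduces the depth spent on accuracy, larger weights reduce the depth spent on the gap, and the two depths add.
3. We show that empirical risk minimization (ERM) on $n$ pre-training instances has risk $\mathrm{polylog}(n)/n$, with polynomial dependence on $d$ (Proposition 1).

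### 1.1 Related Works

**Transformers and Spectral Methods.** The closest work is [10], whose architecture, auxiliary input and pre-training problem we adopt. Chen, Wu and Fang [5] approximate tensor power iterations for Gaussian mixtures. Wu, Zhang and Cao [19] prove that gradient descent trains a looped linear Transformer with layer normalization to perform one power iteration per layer. Maulen-Soto and Boyer [14] show that a trained rank-one attention layer aligns with the leading eigenvector. The last two papers study training dynamics, which we do not.

**Networks as Circuits.** Lai, Lim and Liu [13] identified ReLU attention as a cubic spline. Circuit simulations appear in [7, 12], and our Lemma A.1 is a routine one. Kratsios et al. [12] emulate power iteration, and also a locally convergent Newton iteration on the characteristic polynomial at depth $O(\log\log(1/\epsilon))$. Our lower bounds count polynomial pieces, following [2, 9, 20].

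**Parallel Linear Algebra.** Real-rooted polynomials can be solved in polylogarithmic Boolean depth [3, 4]. Those algorithms read the bits of the input, whereas a Transformer receives real numbers. We borrow four classical tools:

- Csanky's parallel determinant algorithm [6];
- the integral formula for the matrix sign function [11, Chapter 5];
- geometrically spaced nodes for rational approximation, as in Newman [16];
- sorting by comparing all pairs at once [15].

We are not aware of an earlier use of the rank matrix (1), which combines them.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=\max(x,0)$. The norm $\|\cdot\|_2$ is the Euclidean or operator norm, $\boldsymbol e_i$ is a standard basis vector, and $\operatorname{adj}$ is the adjugate. The partial trace $\operatorname{Tr}_2$ is the linear map with $\operatorname{Tr}_2(\boldsymbol F\otimes\boldsymbol G)=\operatorname{tr}(\boldsymbol G)\boldsymbol F$. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients. From here on, $C$ denotes an absolute constant that may change between occurrences. It never depends on $d$.

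**Organization.** Section 2 presents the model, the algorithm and the results. Section 3 discusses limitations. The proofs are in the supplementary material.

## 2 Learning PCA

Section 2.1 recalls the architecture and Section 2.2 describes the algorithm it will run. Section 2.3 sets up pre-training, and Section 2.4 states the results.

### 2.1 The Transformers

**Definition 1** (Transformer [1, 10]). For $\boldsymbol H\in\mathbb R^{D\times N}$, let
$$\mathrm{Attn}(\boldsymbol H)=\boldsymbol H+\frac1N\sum_{m=1}^M(\boldsymbol V_m\boldsymbol H)\,\sigma\big((\boldsymbol Q_m\boldsymbol H)^\top(\boldsymbol K_m\boldsymbol H)\big),\qquad \mathrm{FC}(\boldsymbol H)=\boldsymbol H+\boldsymbol W_2\,\sigma(\boldsymbol W_1\boldsymbol H),$$
where $\boldsymbol V_m,\boldsymbol Q_m,\boldsymbol K_m\in\mathbb R^{D\times D}$ and $\boldsymbol W_1,\boldsymbol W_2^\top\in\mathbb R^{D'\times D}$. A layer is a map $\mathrm{FC}\circ\mathrm{Attn}$. A Transformer applies $L\ge1$ layers to obtain $\boldsymbol H^L$ and outputs
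$$TF_{\boldsymbol\theta}(\boldsymbol H)=\tilde{\boldsymbol W}_0\boldsymbol H^L\tilde{\boldsymbol W}_1,\qquad \tilde{\boldsymbol W}_0\in\mathbb R^{kd\times D},\quad\tilde{\boldsymbol W}_1\in\mathbb R^{N\times1}.$$

The *width* is $\max\{D,M,D'\}$. As in [10], the *norm* $\|\boldsymbol\theta\|_{op}$ is the maximum over the layers of
$$\max_m\max\{\|\boldsymbol Q_m\|_2,\|\boldsymbol K_m\|_2\}+\sum_m\|\boldsymbol V_m\|_2+\|\boldsymbol W_1\|_2+\|\boldsymbol W_2\|_2+\|\tilde{\boldsymbol W}_0\|_2+\|\tilde{\boldsymbol W}_1\|_2.$$
We write $\Theta(L,W,B)$ for the Transformers with $L$ layers, width at most $W$ and norm at most $B$.

### 2.2 The Rank Matrix Method

Suppose for a moment that $\boldsymbol A=\sum_i\alpha_i\boldsymbol v_i\boldsymbol v_i^\top$ has distinct eigenvalues $\alpha_1>\dots>\alpha_d$. The matrix $\boldsymbol Z=\boldsymbol A\otimes\boldsymbol I-\boldsymbol I\otimes\boldsymbol A$ has the eigenvalues $\alpha_i-\alpha_l$, so its sign compares all pairs of eigenvalues at once. With $\operatorname{sign}(0)=0$,
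$$\tfrac12\big((d+1)\boldsymbol I-\operatorname{Tr}_2\operatorname{sign}(\boldsymbol Z)\big)=\sum_{i=1}^d i\,\boldsymbol v_i\boldsymbol v_i^\top.\tag{1}$$
We call this the *rank matrix*. Its eigenvalues are known in advance and are one apart, however small the gaps of $\boldsymbol A$ are. The eigenvectors can therefore be extracted in parallel, with no deflation.

We obtain the sign from $\operatorname{sign}(x)=\frac2\pi\int_0^\infty\frac{x\,dt}{x^2+t^2}$. This requires inverting ill-conditioned matrices, but only up to a positive scalar factor close to one. Let $\varphi_a$ be a piecewise linear approximation of $x^{-a}$ with relative error $\eta$, and put
$$\operatorname{Inv}(\boldsymbol F)=\varphi_1(\det\boldsymbol F)\operatorname{adj}(\boldsymbol F).$$
The depth needed for $\operatorname{Inv}$ does not depend on the condition number. Finally, let $f_m(x)=\sum_{i=0}^m\binom{2i}{i}4^{-i}x^i$ be the Taylor polynomial of $(1-x)^{-1/2}$.

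**Algorithm 1** (Rank Matrix Method). The inputs are $\boldsymbol A$ and $\boldsymbol p_1,\dots,\boldsymbol p_k$. The parameters are $\kappa,\eta,q,m$.

1. Let $t_i=\eta(1+\eta)^i/\kappa$, and let $J$ be the least index with $t_J\ge1/\eta$. Compute
$$\boldsymbol S=\frac2\pi\sum_{i=0}^{J-1}(t_{i+1}-t_i)\,\boldsymbol Z\operatorname{Inv}(\boldsymbol Z^2+t_i^2\boldsymbol I),\qquad\boldsymbol R=\tfrac12\big((d+1)\boldsymbol I-\operatorname{Tr}_2\boldsymbol S\big).$$
Then run Steps 2–5 for all $j\in[k]$ in parallel.
2. Compute $\boldsymbol E=\operatorname{Inv}\big(\boldsymbol I+\eta^{-1}(\boldsymbol R-j\boldsymbol I)^2\big)$.
3. Compute $\tilde{\boldsymbol u}=\boldsymbol E^q\boldsymbol p_j$ and $\boldsymbol u=\varphi_{1/2}(\|\tilde{\boldsymbol u}\|_2^2)\,\tilde{\boldsymbol u}$.
4. Form the polynomials $\chi(t)=\det(t\boldsymbol I-\boldsymbol E)$ and $g(t)=\|\operatorname{adj}(t\boldsymbol I-\boldsymbol E)\boldsymbol u\|_2^2$. Compute $\boldsymbol y=\chi'(\boldsymbol E)\boldsymbol u$, $\boldsymbol G=g(\boldsymbol E)$ and $\boldsymbol T=2\boldsymbol E-\boldsymbol I$.
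5. Return $\hat{\boldsymbol v}_j=\frac12\big(\boldsymbol I+\boldsymbol Tf_m(\boldsymbol I-\boldsymbol T^2)\big)\,f_m(\boldsymbol I-\boldsymbol G)\,\boldsymbol y$.

Steps 2 and 3 give a rough projector and a rough eigenvector. Step 4 prepares the exact normalizing constant as an eigenvalue of $\boldsymbol G$. Step 5 can then refine the direction and the length simultaneously, which is what gives the sharp leading constant.

### 2.3 Pretraining via Supervised Learning

We observe i.i.d. inputs $\boldsymbol H^{(1)},\dots,\boldsymbol H^{(n)}$. Each is labeled by the vector $\boldsymbol V^{(i)}\in\mathbb R^{kd}$ that stacks its top $k$ eigenvectors. We use the loss $\ell(\boldsymbol x,\boldsymbol x')=\min\{1,\|\boldsymbol x-\boldsymbol x'\|_2\}$. The generalization argument in [10] also needs a bounded loss, and the truncation enforces this. The ERM solution is
$$\hat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\theta}\sum_{i=1}^n\ell\big(TF_{\boldsymbol\theta}(\boldsymbol H^{(i)}),\boldsymbol V^{(i)}\big).\tag{2}$$
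The minimum is over $\boldsymbol\theta\in\Theta(L,W,B)$ with $D=M=D'=W$ and $\tilde{\boldsymbol W}_1=\boldsymbol e_1$.

### 2.4 Theoretical Results

**The Auxiliary Matrix.** Let $\boldsymbol X\in\mathbb R^{d\times N}$ with $2\le d\le N$, and let $k\le d$. Following [10], we append an identity block, unit vectors $\boldsymbol p_1,\dots,\boldsymbol p_k\in\mathbb R^d$, and rows of zeros that serve as placeholders:
$$\boldsymbol H=\begin{bmatrix}\boldsymbol X\\ [\,\boldsymbol I_d\ \ \boldsymbol 0\,]\\ [\,\boldsymbol p_1\cdots\boldsymbol p_k\ \ \boldsymbol 0\,]\\ \boldsymbol 0\end{bmatrix}\in\mathbb R^{D\times N}.$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\boldsymbol X\boldsymbol X^\top$, with orthonormal eigenvectors $\boldsymbol v_i$. Fix $\Lambda\ge1$, $0<\Delta\le\Lambda/2$ and $0<\delta\le1/2$, and put
$$\kappa=\Lambda/\Delta,\qquad\nu=d+\log(1/\delta).$$

**Assumption 1** (Admissible Inputs). We have $\lambda_1\le\Lambda$, and $\lambda_j-\lambda_{j+1}\ge\Delta$ for $j\le\min\{k,d-1\}$. For $j\in[k]$ we have $\boldsymbol p_j^\top\boldsymbol v_j\ge\delta$, which fixes the sign of $\boldsymbol v_j$.

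**Remark 1.** The definition of $\Delta$ in [10] omits $\lambda_k-\lambda_{k+1}$. A uniform guarantee must include this gap, because a Transformer is continuous and $\boldsymbol v_k$ is discontinuous where the gap closes. Independent uniform vectors $\boldsymbol p_j$ satisfy the overlap condition, for a suitable choice of signs, with probability at least $1-k\delta\sqrt d$. For inverse polynomial $\delta$ we have $\nu=O(d)$.

Let $L^*=L^*(\epsilon,W,B)$ be the least $L$ for which some $\boldsymbol\theta\in\Theta(L,W,B)$ satisfies
$$\big\|TF_{\boldsymbol\theta}(\boldsymbol H)-[\boldsymbol v_1^\top,\dots,\boldsymbol v_k^\top]^\top\big\|_2\le\epsilon\quad\text{for every admissible input.}\tag{3}$$
Define
$$\Phi=\log_3\Big(1+\frac{\log(1/\epsilon)}{\log W}\Big)+\log_3\Big(1+\frac{\log\kappa}{\log B}\Big).$$

**Theorem 2.1** (Transformer Approximation of PCA). *There is an absolute constant $C$ such that, for all $0<\epsilon\le1/2$, $W\ge(\nu\log(\kappa/\epsilon))^C$ and $B\ge N^2W$,*
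$$L^*\le\Phi+C\log\nu.$$

**Remark 2.** At the smallest permitted width and norm, the network has $(\nu\log(\kappa/\epsilon))^{O(1)}$ nonzero parameters and at most
$$\log_3\log(1/\epsilon)+\log_3\log\kappa+C\log\nu$$
layers. If in addition $W\ge\epsilon^{-a}$ and $B\ge\kappa^a$ for a fixed $a>0$, the depth is $O(\log\nu)$, whatever the values of $\epsilon$, $\kappa$ and $k$. The dependence of $B$ on $N$ only compensates for the factor $1/N$ in the attention layer.

**Theorem 2.2** (Lower Bounds). *Let $\Lambda=1$, $\kappa\ge20k$, $0<\epsilon\le1/100$ and $N\le W\le B$.*

1. *We have $L^*\ge\Phi-4\log_3(1+\Phi)-C$.*
2. *If $k=1$, $d\ge3$ and $\log\kappa\ge d^C\log W$, then $L^*>\log_3\frac{d-2}4$, however large $B$ is.*
3. *If $\sigma$ is replaced by the identity throughout Definition 1, then (3) requires $L\ge\log_3\kappa-C$, at any width and norm.*

**Remark 3.** Under the common hypotheses of the two theorems,
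$$L^*=(1+o(1))\,\Phi\qquad\text{whenever }\log\nu=o(\Phi).$$
In the setting of part 2 with $\delta=1/2$, the depth $L^*$ is of order exactly $\Phi+\log d$. Part 3 shows that the activation reduces the dependence on the gap exponentially.

**Proposition 1** (Risk of the ERM). *Let $n\ge2$, and let the input distribution be supported on admissible inputs. Take $W=\lceil(\nu\log(\kappa n))^C\rceil$, $B=N^2W$, and the depth given by Theorem 2.1 for $\epsilon=1/n$. With probability at least $1-\xi$, every solution of (2) satisfies*
$$\mathbb E\big[\ell(TF_{\hat{\boldsymbol\theta}}(\boldsymbol H),\boldsymbol V)\,\big|\,\hat{\boldsymbol\theta}\big]\le\frac{(\nu\log(\kappa n))^{C}\log(N\Lambda)+2\log(1/\xi)}{n}.$$

**Remark 4.** The corresponding rate in [10] is $n^{-1/5}$, with a factor exponential in $d$ and $k$.

## 3 Discussions

Our results have three limitations. **(1)** The embedding dimension is polynomial in $\nu\log(\kappa/\epsilon)$, whereas [10] uses $O(kd)$ and places the large width in the heads. We have not optimized the exponent. The lower bounds cover both designs. **(2)** As in [10], arithmetic is exact. The determinants in Algorithm 1 can be very small, and we make no claim about fixed-precision stability. **(3)** Proposition 1 concerns a global minimizer and does not show that gradient descent finds one.

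It remains open whether the same depth is attainable with embedding dimension $O(kd)$, and what the best coefficient of $\log d$ is.

---

# Supplementary Material

## A Additional Theoretical Background

**Definition 2** (Circuit). A circuit consists of gates arranged in levels. An *argument* of a gate is an input, the constant $1$, or a gate of an earlier level. Each gate computes either $\sigma(x)$ for one argument $x$, or a sum of terms $c\,xyz$ with $c\in\mathbb R$ and arguments $x,y,z$. The *depth* is the number of levels. The *size* is the number of gates plus the number of terms. The *height* is the largest $|c|$.

**Lemma A.1.** *Consider a circuit of depth $T$, size $S$ and height at most $b$, where $b\ge1$. Suppose that its inputs are the entries of $\boldsymbol A=\boldsymbol X\boldsymbol X^\top/\Lambda$ and of $\boldsymbol p_1,\dots,\boldsymbol p_k$, and that it has $kd$ output gates. Then it is computed exactly by a Transformer with $T+1$ layers, width at most $C(S+d^2)$, norm at most $CNb(S+d^2)$, and $\tilde{\boldsymbol W}_1=\boldsymbol e_1$.*

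*Proof.* For row indices $x,y,z,o$, take the two heads
$$\boldsymbol Q=\pm\boldsymbol e_1\boldsymbol e_y^\top,\qquad\boldsymbol K=\boldsymbol e_1\boldsymbol e_z^\top,\qquad\boldsymbol V=\pm Nc\,\boldsymbol e_o\boldsymbol e_x^\top$$
with matching signs. As in [1, 10], we use $\sigma(a)-\sigma(-a)=a$. The two heads together add
$$c\,H_{z,i}\sum_{i'=1}^NH_{x,i'}H_{y,i'}\tag{4}$$
to entry $(o,i)$ for each $i$, and change no other row.

Assign a placeholder row to every input and gate. Its first entry will hold the value and its other entries will stay zero. The first row of the identity block already stores the constant $1$ in this format.

The first layer loads the inputs, with $z$ equal to that row. Taking $x,y$ to be rows of $\boldsymbol X$ and $c=1/\Lambda$ loads an entry of $\boldsymbol A$. Taking $x$ to be a row of the $\boldsymbol p$ block, $y$ the $j$th row of the identity block, and $c=1$ loads an entry of $\boldsymbol p_j$.

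Each later layer evaluates one level. By (4), a term costs two heads. A ReLU gate costs one FC neuron, and $\sigma(0)=0$ preserves the format. The residual connections keep all earlier values, and $\tilde{\boldsymbol W}_0$ selects the outputs. The bounds on width and norm follow by counting. ∎

**Lemma A.2.** *Let $\boldsymbol F$ be an $n\times n$ matrix with $n\ge2$, and let $0<\eta\le1$ and $U\ge2$. There are circuits for the following.*

*(a) All powers of $\boldsymbol F$ up to $\boldsymbol F^m$, with depth $\lceil\log_3m\rceil$, size $(nm)^C$ and height $1$.*

*(b) The coefficients of $\det(t\boldsymbol I-\boldsymbol F)$ and $\operatorname{adj}(t\boldsymbol I-\boldsymbol F)$, with depth $C\log n$, size $n^C$ and height $1$.*

*(c) For $a\in\{1/2,1\}$, a function $\varphi_a$ with $1\le x^a\varphi_a(x)\le1+\eta$ on $[1/U,U]$, with depth $3$, size $C\eta^{-1}\log U$ and height at most $U^2$.*

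*(d) For symmetric $\boldsymbol F$ with spectrum in $[1/U,U]$, a matrix $\operatorname{Inv}(\boldsymbol F)=\zeta\boldsymbol F^{-1}$, where $\zeta=\zeta(\boldsymbol F)\in[1,1+\eta]$ is a scalar. The depth is $C\log n$, the size is $n^C\eta^{-1}\log U$, and the height is at most $U^{2n}$.*

*Proof.* (a) A power with exponent at most $3^t$ is a product of three powers with exponents at most $3^{t-1}$.

(b) This is Csanky's algorithm [6]. Write $\det(t\boldsymbol I-\boldsymbol F)=\sum_{i=0}^nc_it^{n-i}$. Newton's identities give $c_0=1$ and $c_i=-\frac1i\sum_{l=1}^i\operatorname{tr}(\boldsymbol F^l)c_{i-l}$. Thus $\boldsymbol c=\boldsymbol e_1+\boldsymbol M\boldsymbol c$ for a strictly lower triangular matrix $\boldsymbol M$ of order $n+1$, and $\boldsymbol c=\sum_{i=0}^n\boldsymbol M^i\boldsymbol e_1$. Apply (a) to $\boldsymbol F$ and then to $\boldsymbol M$. By the Cayley–Hamilton theorem,
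$$\operatorname{adj}(t\boldsymbol I-\boldsymbol F)=\sum_{i=0}^{n-1}t^{n-1-i}\sum_{l=0}^ic_l\boldsymbol F^{i-l}.$$

(c) Interpolate $x^{-a}$ linearly at the nodes $x_i=(1+\eta)^i/U$. Convexity gives the lower bound and monotonicity gives the upper bound. The slopes $s_i$ lie in $[-U^2,0]$. With $s_{-1}=0$, the interpolant on $[1/U,U]$ is
$$x_0^{-a}+\sum_{i:\,x_i<U}(s_i-s_{i-1})\,\sigma(x-x_i).$$

(d) Use (b), and apply (c) to $\det\boldsymbol F\in[U^{-n},U^n]$. ∎

The next lemma uses Warren's bound [18], in the form given in [17]: $s$ real polynomials of degree at most $n$ in at most two variables realize at most $(Csn)^2$ sign vectors in $\{-1,0,1\}^s$.

**Lemma A.3.** *Consider a Transformer with $L$ layers and width at most $W$. Suppose that every input entry and every weight is an affine function of $\boldsymbol t\in\mathbb R^r$, $r\le2$, with coefficient norm at most $\Gamma_0$, where $\Gamma_0\ge2$. Then there are at most $(NW)^{CL^2}$ polynomial maps such that, at each $\boldsymbol t$, the output equals one of them. Their coordinates have degree at most $4\cdot3^L$ and coefficient norm at most $(NW\Gamma_0)^{C3^L}$. If $r=1$, the output is continuous and piecewise polynomial, and it is $(NW\Gamma_0)^{C3^L}$-Lipschitz on $[0,1]$.*

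*Proof.* Fix the on/off state of every ReLU. The entries after layer $l$ are then polynomials. Let $n_l$ bound their degrees and $\Gamma_l$ their coefficient norms. The coefficient norm is submultiplicative, so Definition 1 allows us to take
$$n_0=1,\qquad n_{l+1}=3n_l+5,\qquad\Gamma_{l+1}=4W^7\Gamma_0^5\,\Gamma_l^3.$$
The readout adds $2$ to the degree and multiplies the norm by at most $NW\Gamma_0^2$. This gives the degree and norm bounds.

Each of the $2L$ sublayers has at most $N^2W$ ReLUs. Once the states in earlier sublayers are fixed, their arguments are polynomials of degree at most $4\cdot3^L$. Hence at most $(CN^2W3^L)^{4L}\le(NW)^{CL^2}$ combinations of states occur.

For $r=1$, distinct polynomial maps agree at finitely many points. Between these points, continuity forces the output to follow a single map. On $[0,1]$, the derivative of a polynomial is at most its degree times its coefficient norm. ∎

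**Lemma A.4.** *Let $h_1,\dots,h_{\mathcal N}$ be polynomials of degree at most $n$, where $n\ge1$. Suppose that $\min_i|h_i(x)|\le\gamma$ for every $x\in[0,1]$. Then some $h_i$ satisfies $|h_i(z)|\le(11\mathcal N)^n\gamma$ for all complex $z$ with $|z|\le1$.*

*Proof.* Take $n\mathcal N+1$ equally spaced points of $[0,1]$. Some $h_i$ is bounded by $\gamma$ at $n+1$ of them, say $x_0<\dots<x_n$. These satisfy $|x_a-x_b|\ge|a-b|/(n\mathcal N)$. Lagrange interpolation gives
$$|h_i(z)|\le\gamma\sum_{a=0}^n\frac{(2n\mathcal N)^n}{a!\,(n-a)!}=\gamma\,\frac{(4n\mathcal N)^n}{n!}\le(4e\mathcal N)^n\gamma.\qquad∎$$

## B Proofs

### B.1 Proof of Theorem 2.1

We analyze the five steps of Algorithm 1, then reduce the height of the resulting circuit, and finally apply Lemma A.1.

Let $\boldsymbol A=\boldsymbol X\boldsymbol X^\top/\Lambda$, with eigenvalues $\alpha_i=\lambda_i/\Lambda\in[0,1]$. Let $w\in[2,\sqrt B]$ be a parameter chosen at the end, and set
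$$\eta=\frac1{100d^4w},\qquad q=1+\lceil\log_2(1/\delta)\rceil,\qquad m=\Big\lceil\frac{\log(1/\epsilon)}{\log w}\Big\rceil.$$
We also write $\rho=4d^2\eta$ and $\beta=4d\rho$, so that $\beta\le1/(6dw)$.

**1. The Rank Matrix.** For $i<J$, the spectrum of $\boldsymbol Z^2+t_i^2\boldsymbol I$ lies in $[1/U,U]$ with $U=\kappa^2/\eta^2$. By Lemma A.2(d), $\boldsymbol S=s(\boldsymbol Z)$, where
$$s(x)=\frac2\pi\sum_{i=0}^{J-1}\zeta_i\,(t_{i+1}-t_i)\frac{x}{x^2+t_i^2},\qquad\zeta_i\in[1,1+\eta].$$
The scalars $\zeta_i$ depend on the input, but are common to all eigenvalues of $\boldsymbol Z$. The function $s$ is odd.

For $t\in[t_i,t_{i+1}]$ we have $1\le(x^2+t^2)/(x^2+t_i^2)\le(1+\eta)^2$. So for $x>0$, the value $s(x)$ lies between $1$ and $(1+\eta)^3$ times
$$\frac2\pi\int_{t_0}^{t_J}\frac{x\,dt}{x^2+t^2}=1-\frac2\pi\Big(\arctan\frac{x}{t_J}+\arctan\frac{t_0}x\Big).$$
Since $t_0=\eta/\kappa$ and $t_J\ge1/\eta$, this gives
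$$0\le s(x)\le1+4\eta\quad(x\ge0),\qquad s(x)\ge1-2\eta\quad(1/\kappa\le x\le1).\tag{5}$$

We have $\boldsymbol S=\sum_{i,l}s(\alpha_i-\alpha_l)\,\boldsymbol v_i\boldsymbol v_i^\top\otimes\boldsymbol v_l\boldsymbol v_l^\top$. Therefore
$$\boldsymbol R=\sum_ir_i\boldsymbol v_i\boldsymbol v_i^\top,\qquad r_i=\frac12\Big(d+1-\sum_{l\ne i}s(\alpha_i-\alpha_l)\Big)\in[0,d+1].$$

If $i\le k$, every difference $\alpha_i-\alpha_l$ with $l\ne i$ has absolute value at least $1/\kappa$, and the signs of these differences sum to $d-2i+1$. If $i>k$, the $k$ terms with $l\le k$ are at most $-1+2\eta$, and the other $d-k-1$ terms are at most $1+4\eta$. Hence
$$|r_i-i|\le2d\eta\quad(i\le k),\qquad r_i\ge k+1-2d\eta\quad(i>k).\tag{6}$$
No gaps among $\lambda_{k+1},\dots,\lambda_d$ were used.

**2. The Rough Projector.** Fix $j\in[k]$. The matrix inverted in Step 2 has spectrum in $[1,2d^2/\eta]$. Thus $\boldsymbol E=\sum_i\mu_i\boldsymbol v_i\boldsymbol v_i^\top$, where
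$$\mu_i=\frac{\zeta}{1+(r_i-j)^2/\eta},\qquad\zeta\in[1,1+\eta].$$
By (6), $(r_j-j)^2/\eta\le\rho$, and $|r_i-j|\ge1/2$ for $i\ne j$. Since $\rho\ge16\eta$,
$$|\mu_j-1|\le\rho,\qquad0\le\mu_i\le\rho\quad(i\ne j).\tag{7}$$
The $\boldsymbol v_i$ are exact eigenvectors of $\boldsymbol E$, so the errors made so far affect only its eigenvalues.

**3. The Rough Eigenvector.** The component of $\tilde{\boldsymbol u}$ along $\boldsymbol v_j$ is at least $2^{-q}\delta$. Its orthogonal component has norm at most $\rho^q$. The ratio of the second to the first is at most $(2\rho)^q/\delta\le2\rho$.

Also $\|\tilde{\boldsymbol u}\|_2^2\in[16^{-q},16^q]$, so Lemma A.2(c) with $U=16^q$ gives $1\le\|\boldsymbol u\|_2\le1+\eta$. The coordinates $u_i=\boldsymbol u^\top\boldsymbol v_i$ therefore satisfy
$$|u_j-1|\le\rho,\qquad|u_i|\le3\rho\quad(i\ne j).\tag{8}$$

**4. The Normalizing Matrix.** The coordinates of $\boldsymbol y$ in the eigenbasis are $y_i=u_i\prod_{l\ne i}(\mu_i-\mu_l)$. Moreover,
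$$g(t)=\sum_{a=1}^du_a^2\prod_{l\ne a}(t-\mu_l)^2.$$
At $t=\mu_i$, every term with $a\ne i$ vanishes. Hence $g(\mu_i)=y_i^2$, also when eigenvalues are repeated, and
$$\boldsymbol G=\sum_iy_i^2\,\boldsymbol v_i\boldsymbol v_i^\top.$$
By (7) and (8), $y_j$ is a product of $d$ factors in $[1-2\rho,1+\rho]$, and $|y_i|\le3\rho(1+\rho)^d$ for $i\ne j$. It follows that
$$y_j>0,\qquad|1-y_j^2|\le\beta,\qquad|y_i|\le1\quad(i\ne j).\tag{9}$$

**5. The Refinement.** The Taylor coefficients of $(1-x)^{-1/2}$ lie in $[0,1]$. Thus $0\le f_m\le m+1$ on $[0,1]$. For real $z$ with $|1-z^2|\le\beta$, they also give
$$|zf_m(1-z^2)-\operatorname{sign}z|\le|z|\frac{\beta^{m+1}}{1-\beta}\le\gamma:=3\beta^{m+1}.\tag{10}$$

The eigenvalues $z_i=2\mu_i-1$ of $\boldsymbol T$ satisfy $|1-z_i^2|=4|\mu_i(1-\mu_i)|\le\beta$, and only $z_j$ is positive. The coordinates of the output are
$$\hat{\boldsymbol v}_j^\top\boldsymbol v_i=\frac{1+z_if_m(1-z_i^2)}2\cdot y_if_m(1-y_i^2).$$
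For $i=j$, (9) and (10) put the two factors within $\gamma/2$ and $\gamma$ of $1$, so their product is within $2\gamma$ of $1$. For $i\ne j$, the factors are at most $\gamma/2$ and $m+1$ in absolute value.

Each of the $kd\le d^2$ coordinates therefore has error at most $(m+1)\gamma$, and
$$\Big(\sum_{j=1}^k\|\hat{\boldsymbol v}_j-\boldsymbol v_j\|_2^2\Big)^{1/2}\le3d(m+1)\beta^{m+1}\le3d\beta\,(2\beta)^m\le w^{-m}\le\epsilon.$$

**6. Reducing the Height.** Note that $J\le C\eta^{-1}\log(\kappa/\eta)$ and $q\le C\nu$. All matrices inverted have order at most $d^2$, and the $J$ inverses in Step 1 are computed in parallel. Lemma A.2 gives the following costs.

- Steps 1–4 have depth $C\log\nu$ and height $h$, where $\log h\le\nu^C\log(\kappa w)$.
- Step 5 has depth $\lceil\log_3m\rceil+C$ and height $1$.
- The total size is at most $(\nu w\log(\kappa/\epsilon))^C$.

Put $b=\sqrt B\ge w$, and let $t\ge0$ be the least integer with $b^{3^t}\ge h$. Then
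$$t\le\log_3\Big(1+\frac{\log\kappa}{\log B}\Big)+C\log\nu.$$
Each coefficient $c$ in Steps 1–4 has a real $3^t$-th root, of absolute value at most $b$. In $t+1$ preliminary levels, we load these roots and cube each of them $t$ times, so that every $c$ is stored in a gate. We then evaluate each term $c\,xyz$ by forming $xyz$ and multiplying it by that gate.

This at most doubles the depth of Steps 1–4, leaves Step 5 unchanged, and multiplies the size by at most $C(t+1)$. The new circuit has height at most $b$.

**7. Finishing Up.** By Lemma A.1, there is an absolute constant $C_1\ge1$ such that a Transformer satisfying (3) exists with
$$L\le t+\log_3m+C\log\nu,\qquad\text{width}\le W_0:=(\nu w\log(\kappa/\epsilon))^{C_1},\qquad\|\boldsymbol\theta\|_{op}\le NbW_0.$$
Take $w=W^{1/(4C_1)}$, and take the constant in the theorem to be at least $4C_1$. Then $2\le\nu\log(\kappa/\epsilon)\le w\le\sqrt B$, so $W_0\le\sqrt W$. The norm is at most $N\sqrt W\sqrt B\le B$. Finally,
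$$\log_3m\le\log_3\Big(1+\frac{\log(1/\epsilon)}{\log W}\Big)+C,$$
which gives $L\le\Phi+C\log\nu$. ∎

### B.2 Proof of Theorem 2.2

Fix $\boldsymbol\theta\in\Theta(L,W,B)$ satisfying (3). The inputs below are affine in one or two parameters, and $N\le W\le B$. Lemma A.3 therefore describes the output by $\mathcal N\le W^{CL^2}$ polynomial maps with coefficient norms at most $B^{C3^L}$.

**1. The Hard Inputs for Parts 1 and 3.** Let $s=\Delta/2\le1/40$. For $|t|\le1/4$, put
$$\boldsymbol X(t)=\Big[\operatorname{diag}\Big(\begin{pmatrix}\frac12+t&s\\ s&\frac12-t\end{pmatrix},x_3,\dots,x_d\Big)\ \ \boldsymbol 0\Big],\qquad x_i=\sqrt{\max\{k+1-i,0\}\,\Delta}.$$
With $r=\sqrt{t^2+s^2}$, the two largest eigenvalues of $\boldsymbol X\boldsymbol X^\top$ are $(\frac12\pm r)^2\le1$. They differ by $2r\ge\Delta$, and the smaller one exceeds $1/20\ge k\Delta$. So all the required gaps hold.

The corresponding eigenvectors are $(\cos\phi,\sin\phi,\boldsymbol 0)$ and $(\sin\phi,-\cos\phi,\boldsymbol 0)$, where $\phi\in(0,\pi/2)$ satisfies $\cos2\phi=t/r$ and $\sin2\phi=s/r$. Take $\boldsymbol p_1=(\boldsymbol e_1+\boldsymbol e_2)/\sqrt2$, $\boldsymbol p_2=(\boldsymbol e_1-\boldsymbol e_2)/\sqrt2$ and $\boldsymbol p_j=\boldsymbol e_j$ for $j\ge3$, as far as needed. All these inputs are admissible.

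Let $F(t)=(2\hat v_{1,1}\hat v_{1,2})^2$, formed from the first two output coordinates. By (3), $|2\hat v_{1,1}\hat v_{1,2}-\sin2\phi|\le3\epsilon$. Hence
$$\Big|F(t)-\frac{s^2}{s^2+t^2}\Big|\le7\epsilon,\qquad\text{and in particular}\qquad F(0)-F(s)\ge\frac14.\tag{11}$$

**2. Proof of Part 1.** The function $F$ is continuous and piecewise polynomial. Its pieces $F_1,\dots,F_{\mathcal N}$ have degree at most $n=16\cdot3^L$ and coefficient norm at most $\Gamma=B^{C3^L}$. Put
$$a=\frac{\log(1/\epsilon)}{\log W},\qquad b=\frac{\log\kappa}{\log B}.$$
We claim that
$$(1+a)(1+b)\le CL^43^L.\tag{12}$$

First, (11) gives $1/4\le sn\Gamma$, so $b\le C3^L$.

Next, let $m$ be the largest integer with $28\epsilon(11\mathcal N)^{m+2}\le1$. Since $\log\frac1{28\epsilon}\ge\frac14\log\frac1\epsilon$, maximality gives $a\le CL^2(m+3)$. If $m\le0$, then (12) follows.

Suppose that $m\ge1$. Let $\bar F_i$ be $F_i$ with its terms of degree above $m$ deleted. On $[0,s]$ we have $|F_i-\bar F_i|\le\tau$, where $\tau=\Gamma s^{m+1}$ if $m<n$ and $\tau=0$ otherwise. Define
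$$h_i(x)=(1+x^2)\bar F_i(sx)-1.$$
These polynomials have degree at most $m+2$. By (11), $\min_i|h_i(x)|\le14\epsilon+2\tau$ on $[0,1]$. On the other hand, every $h_i$ equals $-1$ at $x=\sqrt{-1}$. Lemma A.4 gives
$$1\le(11\mathcal N)^{m+2}(14\epsilon+2\tau)\le\tfrac12+2\tau(11\mathcal N)^{m+2}.$$
Thus $\tau>0$, which forces $m<n$. Taking logarithms,
$$(m+1)\log\kappa\le\log(4\Gamma)+(m+2)\log(11\mathcal N)\le CL^23^L\log B.$$
So $m(1+b)\le CL^23^L$. Together with $1+a\le CL^2m$, this proves (12).

By (12), $\Phi\le L+4\log_3L+C$. If $L\ge\Phi$, there is nothing to prove. Otherwise $\log_3L\le\log_3(1+\Phi)$, and part 1 follows.

**3. Proof of Part 3.** Without the activation, $F$ is a single polynomial of degree at most $4\cdot3^L$. By (11), $|F|\le2$ on $[-1/4,1/4]$.

Bernstein's inequality [8, Chapter 4] states that a polynomial $p$ of degree $n$ satisfies $|p'(x)|\le n(1-x^2)^{-1/2}\max_{[-1,1]}|p|$ for $|x|<1$. After rescaling, it gives $|F'|\le C3^L$ on $[0,s]$. Then (11) yields $1/4\le C3^L/\kappa$, which proves part 3.

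**4. Proof of Part 2.** Suppose that $4\cdot3^L\le d-2$. We construct inputs on which the top eigenvector switches across an algebraic curve of degree $d-1$. The polynomial pieces of the network have too low a degree to follow this curve.

Let $z=1/(8\sqrt d)$ and $a_l=l/(8d)$ for $l\in[d-2]$. Define
$$\boldsymbol Y(x)=\begin{pmatrix}x&z\boldsymbol 1^\top\\ z\boldsymbol 1&\operatorname{diag}(a_l)\end{pmatrix},\qquad\boldsymbol X(x,y')=[\operatorname{diag}(\boldsymbol Y(x),y')\ \ \boldsymbol 0],\qquad\boldsymbol p_1=\frac{\boldsymbol e_1+\boldsymbol e_d}{\sqrt2},$$
and
$$\psi(y)=y-\sum_l\frac{z^2}{y-a_l},\qquad\omega(y)=\prod_l(y-a_l).$$

Let $y\in[5/8,3/4]$. Then $\psi(y)\in[1/2,3/4]$, and $\boldsymbol Y(\psi(y))$ has the eigenvalue $y$ with eigenvector $(1,(z/(y-a_l))_l)$. The part of this vector after its first coordinate has norm at most $1/4$. The off-diagonal part of $\boldsymbol Y$ has norm at most $1/8$, so Weyl's inequality places the other eigenvalues in $[-1/8,1/4]$.

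Consider the two inputs $\boldsymbol X(\psi(y),y\pm\Delta)$. The two largest eigenvalues of $\boldsymbol X\boldsymbol X^\top$ are $y^2$ and $(y\pm\Delta)^2$. They are at most $1$ and differ by at least $\Delta$. For the plus sign, $\boldsymbol v_1=\boldsymbol e_d$. For the minus sign, $\boldsymbol v_1$ has last coordinate $0$ and first coordinate at least $4/\sqrt{17}$. Both inputs are therefore admissible.

Let $f(x,y')$ be the last output coordinate, and let $f_1,\dots,f_{\mathcal N}$ be its polynomials from Lemma A.3. They have degree at most $d-2$. Choose $\vartheta\in(1/3,2/3)$ so that no $f_i$ is identically $\vartheta$. Let $q_i$ be $f_i-\vartheta$, rescaled to have coefficient norm $1$.

By (3), $f(\psi(y),y-\Delta)<\vartheta<f(\psi(y),y+\Delta)$. By continuity, some $q_i$ vanishes at a point $(\psi(y),y')$ with $|y'-y|\le\Delta$. Hence
$$\min_i|q_i(\psi(y),y)|\le d\Delta\qquad\text{for all }y\in[5/8,3/4].\tag{13}$$

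For a bivariate polynomial $q$ of degree at most $d-2$, define
$$h_q(u)=\omega(y)^{d-2}\,q(\psi(y),y),\qquad y=(5+u)/8.$$
This is a polynomial in $u$ of degree at most $d^2$.

The linear map $q\mapsto h_q$ is injective. Indeed, if $h_q=0$, then $x-\psi(y)$ divides $q$ in $\mathbb R(y)[x]$. The polynomials $\omega$ and $\omega\psi$ are coprime, because $\psi$ has a pole at every $a_l$. By Gauss's lemma, $x\omega(y)-(\omega\psi)(y)$ divides $q$ in $\mathbb R[x,y]$. This divisor has degree $d-1$, so $q=0$.

In the monomial bases, the map has a rational matrix with at most $d^2+1$ rows and columns. Multiplying it by an integer at most $\exp(d^C)$ gives an integer matrix with entries at most $\exp(d^C)$ in absolute value. That matrix has full column rank, so its Gram determinant is at least $1$. The least singular value of the map is therefore at least $\exp(-d^C)$, with a larger $C$. By Parseval's identity,
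$$\max_{|u|\le1}|h_{q_i}(u)|\ge\exp(-d^C)\qquad\text{for every }i.$$

Since $|\omega|\le1$ on $[5/8,3/4]$, (13) and Lemma A.4 give
$$\exp(-d^C)\le(11\mathcal N)^{d^2}d\Delta.$$
As $\mathcal N\le W^{CL^2}$ and $L\le d$, we obtain $\log\kappa<d^C\log W$. This contradicts the hypothesis of part 2 when its constant is large enough. ∎

### B.3 Proof of Proposition 1

Pad the network of Theorem 2.1 with zeros, so that it is feasible in (2). Its loss on each instance is at most $1/n$. Hence the total empirical loss of $\hat{\boldsymbol\theta}$ is at most $1$.

The class in (2) has $n_\theta\le CLW^3$ free parameters, all in $[-B,B]$. Both $n_\theta$ and $3^L$ are at most $(\nu\log(\kappa n))^C$.

Take two points $\boldsymbol\theta,\boldsymbol\theta'$ of this cube at $\ell_\infty$ distance $h\in(0,1]$. Apply Lemma A.3 to the line $\boldsymbol\theta+t(\boldsymbol\theta'-\boldsymbol\theta)/h$, with $\Gamma_0=B+\Lambda+1$. On every admissible input, the two losses differ by at most $h(NW\Gamma_0)^{C3^L}$.

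There is thus a grid $\mathcal G$ in the cube that approximates the loss of every feasible network uniformly within $1/n$, with
$$\log|\mathcal G|\le Cn_\theta\big(3^L\log(NW\Gamma_0)+\log n\big)\le(\nu\log(\kappa n))^C\log(N\Lambda).$$
The grid point that approximates $\hat{\boldsymbol\theta}$ has total empirical loss at most $2$.

Fix a grid point with risk $\mathcal R$ and sample losses $\ell_1,\dots,\ell_n\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb P\Big(\sum_i\ell_i\le2\Big)\le e^2\,\mathbb Ee^{-\sum_i\ell_i}\le e^{2-n\mathcal R/2}.$$
By a union bound, with probability at least $1-\xi$, every grid point with total empirical loss at most $2$ has risk at most $2\big(2+\log(|\mathcal G|/\xi)\big)/n$. Adding the approximation error $1/n$ completes the proof. ∎

## References

[1] Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians: provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

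[2] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[3] M. Ben-Or, E. Feig, D. Kozen and P. Tiwari. A fast parallel algorithm for determining all roots of a polynomial with real roots. *SIAM J. Comput.* 17, 1988.

[4] M. Ben-Or and P. Tiwari. Simple algorithms for approximating all roots of a polynomial with real roots. *J. Complexity* 6, 1990.

[5] Z. Chen, R. Wu and G. Fang. Transformers as unsupervised learning algorithms: a study on Gaussian mixtures. arXiv:2505.11918, 2025.

[6] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.* 5, 1976.

[7] L. Ehrmuth and L. Strieker. Average attention transformers and arithmetic circuits. arXiv:2605.04683, 2026.

[8] R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

[9] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

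[10] Y. He, Y. Cao, H.-Y. Chen, D. Wu, J. Fan and H. Liu. Learning spectral methods by Transformers. arXiv:2501.01312, 2025.

[11] N. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[12] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

[13] Z. Lai, L.-H. Lim and Y. Liu. Attention is a smoothed cubic spline. arXiv:2408.09624, 2024.

[14] R. Maulen-Soto and C. Boyer. Attention-based PCA. arXiv:2605.18315, 2026.

[15] D. Muller and F. Preparata. Bounds to complexities of networks for sorting and for switching. *J. ACM* 22, 1975.

[16] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[17] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.

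[18] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[19] L. Wu, C. Zhang and Y. Cao. Looped transformers with layer normalization provably learn the power method. arXiv:2606.00605, 2026.

[20] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
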